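# SEPARATING COMB INEQUALITIES AND MOD-2 CUTS IS NP-HARD IN PLANAR GRAPHS

Claude

*Autonomous unpublished manuscript*

For the *Symmetric Travelling Salesman Problem*, every *comb* inequality is a *domino-parity* inequality, and every domino-parity inequality is a *mod-2 cut*. Letchford showed that the middle class can be separated in polynomial time at any point of the subtour elimination polytope whose support graph is planar. He asked for the complexity of separating the two outer classes, and whether planarity can be relaxed.

We show that both outer classes are NP-hard to separate at such points. For mod-2 cuts, it is NP-hard even to distinguish points that satisfy all of them from points that violate one by at least $\frac12-\varepsilon$, for any fixed $\varepsilon\in(0,\frac12)$. We also show that domino-parity separation, at points of the subtour elimination polytope, is polynomial when the support graph has no $K_5$ minor, but NP-hard when it is planar apart from one vertex.

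## 1. Introduction

In the *Symmetric Travelling Salesman Problem* (STSP), one seeks a cheapest Hamiltonian cycle in a complete graph $(V,E)$ on $n$ vertices. For $S\subseteq V$, write $E(S)$ for the edges inside $S$ and $\delta(S)$ for the edges leaving it. Write $E(A:B)$ for the edges between disjoint sets $A$ and $B$, and $x(F)$ for $\sum_{e\in F}x_e$. Branch-and-cut algorithms start from the *subtour elimination polytope* SEP($n$), defined by

$$x(\delta(v))=2\qquad(v\in V),\tag{1}$$

$$x(E(S))\le |S|-1\qquad(\emptyset\ne S\subsetneq V),\tag{2}$$

$$-x_e\le 0\qquad(e\in E).\tag{3}$$

They then add further valid inequalities. The *separation problem* for a class of inequalities is to find a member violated by a given point $x$, or to show that there is none. We always assume that $x$ is a rational point of SEP($n$). Its *support graph* $G^*$ consists of the edges with $x_e>0$.

Three nested classes concern us. A *comb* has a handle $H\subset V$ and an odd number $p\ge3$ of disjoint teeth $T_1,\dots,T_p$, each meeting both $H$ and $V\setminus H$. Its inequality (Grötschel and Padberg 1979) is

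$$x(\delta(H))+\sum_{j=1}^p x(\delta(T_j))\ge 3p+1.\tag{4}$$

The comb is *simple* if each tooth has $|T_j\cap H|=1$ or $|T_j\setminus H|=1$. Comb inequalities are special *domino-parity* (DP) inequalities (Letchford 2000). These in turn are special *mod-2 cuts*, the Chvátal–Gomory cuts of (1)–(3) with multipliers $0$ and $\frac12$. No mod-2 cut can be violated by more than $\frac12$.

Caprara et al. (2000) separate maximally violated mod-2 cuts in polynomial time, and Fleischer et al. (2006) do the same for a superclass of the simple comb inequalities. More is known when $G^*$ is planar. Fleischer and Tardos (1999), building on Applegate et al. (1995), find a violated comb whenever a maximally violated one exists. Letchford (2000) separates all DP inequalities in $\mathcal O(n^3)$ time. His algorithm was implemented and generalized by Cook et al. (2007, 2010).

Letchford ended his paper with several questions, including these three. Can the comb inequalities themselves be separated in polynomial time, in the planar case or in general? Can the mod-2 cuts, in general or on special graphs? And can DP inequalities be separated on wider classes of graphs, such as those with no $K_5$ minor?

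Finet and Drouin-Touchette (2026) recently proved that comb separation is NP-hard in general. Their points are half-integral and have nonplanar support. As they observe, half-integral points with planar support are handled by the Fleischer–Tardos algorithm, so a reduction of that kind cannot settle the planar case. They make no claim about the larger classes. Mod-2 separation was shown to be NP-hard for general integer programs by Caprara and Fischetti (1996).

We prove the following.

- Comb separation is NP-hard when $G^*$ is planar, and so is simple comb separation (Theorem 1).
- Mod-2 separation is NP-hard when $G^*$ is planar, even if we need only succeed when some cut is violated by at least $\frac12-\varepsilon$ (Theorem 2).
- DP separation is NP-hard when $G^*$ becomes planar after deleting one vertex (Theorem 3).
- DP separation is polynomial when $G^*$ has no $K_5$ minor (Theorem 4).

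Thus, in planar graphs, the DP inequalities form a tractable class lying between two NP-hard ones.

In §2 we show how to pass from weighted graphs without degree equations to points of SEP($n$). Combs are treated in §3, the other two hardness results in §4, and the algorithm in §5. Some consequences and open questions appear in §6.

## 2. Networks and their expansions

Let $x\in\mathrm{SEP}(n)$. The slack of (2) is

$$s(S)=|S|-1-x(E(S))=\tfrac12x(\delta(S))-1.$$

If $s(S)<1$, then $S$ induces a connected subgraph of $G^*$. A *cut* is any set $\delta(H)$, possibly empty, and $\oplus$ denotes symmetric difference.

**Definition.** A *mod-2 cut* is specified by a list $\mathcal S$ of nonempty proper subsets of $V$, an edge set $F$ and a vertex set $H$, such that $\sum_{S\in\mathcal S}(|S|-1)$ is odd and

$$F\oplus\bigoplus_{S\in\mathcal S}E(S)=\delta(H).\tag{5}$$

Its *weight* is $w=x(F)+\sum_{S\in\mathcal S}s(S)$.

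The inequality itself is obtained by adding (1) over $H$, (2) over $\mathcal S$ and (3) over $F$, halving, and rounding down. It is violated if and only if $w<1$, and then by $(1-w)/2$. Edges with $x_e=0$ can enter or leave $F$ for free. We therefore read (5), and all edge sets, in $G^*$.

A *domino* $\{A,B\}$ is a pair of disjoint nonempty sets with $A\cup B\ne V$. A *DP inequality* is a mod-2 cut whose list consists of the sets $A_j$, $B_j$, $A_j\cup B_j$ for an odd number of dominoes. Each such triple contributes $E(A_j:B_j)$ to (5). (Letchford excludes the empty cut. This makes no difference, since replacing $B_1$ by $V\setminus(A_1\cup B_1)$ changes the cut by $\delta(A_1)$ and preserves the weight.)

A comb gives the DP inequality with $A_j=T_j\cap H$ and $B_j=T_j\setminus H$, in which $F$ consists of the edges of $\delta(H)$ that lie inside no tooth.

It is easier to design reductions without the degree equations, as in the graphical TSP of Cornuéjols et al. (1985).

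**Definition.** A *network* is a loopless multigraph $N$ with positive rational edge weights $y$ such that $y(\delta(S))\ge2$ for every nonempty proper vertex set $S$. A *tour* of $N$ is a nonnegative integer edge vector with even degrees and connected, spanning support.

Combs in $N$ are defined as before. For any edge vector $z$, the *weight* of a comb is

$$w(z)=z(\delta(H))+\sum_jz(\delta(T_j))-3p=z(F)+\sum_j\ \sum_{S\in\{A_j,B_j,T_j\}}\left(\tfrac12z(\delta(S))-1\right).\tag{6}$$

The contribution of tooth $j$ to the right-hand side equals $z(\delta(T_j))+z(E(A_j:B_j))-3$. We call the comb *violated* if $w(y)<1$.

**Lemma 1.** *For every comb and every tour $z$, the weight $w(z)$ is a positive odd integer. In a violated comb, each of $\delta(A_j)$, $\delta(B_j)$ and $\delta(T_j)$ has $y$-weight less than $4$.*

**Proof.** A tour crosses every cut an even number of times, so $w(z)$ is odd. All terms on the right of (6) are nonnegative, both at a tour and at $y$. ∎

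Next we restore the degree equations.

**Definition.** Let $0<\eta\le\frac14$. A network whose vertices are divided into *large* and *small* ones is *$\eta$-expandable* if:

- every small vertex $v$ has $y(\delta(v))=2$, and no parallel edges join two small vertices;
- $N-v$ is connected for every large vertex $v$;
- every weight is an integer multiple of $4\eta$.

The *expansion* $x$ of such a network is built in two steps. First, replace each edge $e$ that has a large end by $y_e/\eta$ parallel *strands* of weight $\eta$.

Second, replace each large vertex, now meeting $d\ge8$ strands, by a *cluster* $W$ on the integers modulo $2d$. The cluster has *short* edges $\{i,i+1\}$ and *long* edges $\{i-1,i+1\}$. Attach one strand to each even vertex. Long edges between even vertices get weight $(1-\eta)/2$, and all other cluster edges get weight $\frac12$.

Every vertex now has weighted degree 2. A cluster is an antiprism, and can be drawn in the plane with its even vertices in order on the outer face. If $N$ is planar, we attach the strands in their cyclic order, and the expansion is planar too. Among the *triangles* $\{i-1,i,i+1\}$ of a cluster, each short edge lies in two and each long edge in one.

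We say that a set *splits* $W$ if it contains some but not all of $W$.

**Lemma 2.** *The expansion lies in SEP($n$). If $S$ splits a cluster and $2\le|S|\le n-2$, then $s(S)\ge\frac12$.*

**Proof.** We first count the edges of a cluster $W$ that leave a nonempty proper subset $X$. Suppose that $2r$ short edges do so. They divide the cycle $0,1,\dots,2d-1$ into $2r$ arcs, of which $q$, say, are single vertices. The long edge $\{i-1,i+1\}$ leaves $X$ precisely when exactly one short edge at $i$ does. Hence the total is $6r-2q$. This equals 4 if $X$ or $W\setminus X$ is a single vertex. Otherwise it is at least 6, because $q=0$ if $r=1$, $q\le3$ if $r=2$, and $q\le2r$ always.

Let $\emptyset\neq S\subsetneq V$. If $S$ splits no cluster, then $x(\delta(S))\ge2$ because $N$ is a network. If $\delta(S)$ contains at least six cluster edges, then $x(\delta(S))\ge3(1-\eta)>2$. In the remaining case $S$ splits just one cluster $W$, and after complementing we have $S\cap W=\{u\}$. Then either $S=\{u\}$, or

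$$x(\delta(S))\ge x(\delta(u))+x(\delta(S\setminus\{u\}))-2\eta\ge4-2\eta.\tag{7}$$

So $x\in\mathrm{SEP}(n)$. It follows that (7) holds whenever $S\cap W=\{u\}\ne S$.

For the second claim, let $S$ split the cluster $W$ of a vertex $v$. We must show that $x(\delta(S))\ge3$. By (7), we may assume that $\delta(S)$ contains at least six edges of $W$, which weigh at least $3-3\eta$. If $S$ also splits $V\setminus W$, then it splits another cluster or separates the ends of an edge of $N-v$. Either event adds at least $3\eta$. Otherwise we may assume that $S\subset W$. Then

$$x(\delta(S))=2|S|-2x(E(S))\ge2|S|-|E(S)|.$$

The last quantity is half the number of cluster edges leaving $S$, so it is at least 3. ∎

For bookkeeping, we now allow $V$ as a member of $\mathcal S$, with $s(V)=0$ and with $n$ in place of $|S|-1$. To *complement* a member $S\neq V$ is to replace it by the two members $V\setminus S$ and $V$. This changes the left side of (5) by the cut $\delta(S)$. It preserves both the weight and the parity condition.

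**Lemma 3.** *In an expansion, suppose that $\mathcal S$, $F$ and $H$ satisfy (5) and have weight less than $1$, and that no member of $\mathcal S$ has size $1$ or $n-1$. Then neither $H$ nor any member of $\mathcal S$ splits a cluster, and each cluster is contained in an even number of members.*

**Proof.** Suppose that $S\in\mathcal S$ splits a cluster $W$. By Lemma 2, no other member splits any cluster, and $x(F)<\frac12$. So $F\cap E(W)$ is empty or is a single long edge. Complementing $S$ if necessary, we may assume that an even number of members contain $W$.

Put $X=S\cap W$ and $Y=S\setminus W$. By (5), each triangle of $W$ contains an even number of edges of $F\oplus E(X)$. It contains 0, 1 or 3 edges of $E(X)$. Hence it contains an edge of $E(X)$ if and only if it contains an edge of $F$. At most one triangle does so. Therefore $E(X)$ has no short edge, and $E(X)=F\cap E(W)$.

If $Y=\emptyset$, this gives $s(S)+x(F)\ge|X|-1\ge1$, a contradiction. So $Y\ne\emptyset$, and

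$$1>s(S)+x(F)=s(Y)+|X|-x(E(X:Y))+x(F\setminus E(X))\ge(1-\eta)|X|.$$

It follows that $X$ is a single vertex $u$, that a strand $e$ joins $u$ to $Y$, and that $s(Y)+x(F)<\eta$. Thus $F=\emptyset$. Also, by Lemma 2, $Y$ is a single vertex or splits no cluster.

By (5), $\delta(H)$ now contains all or none of the edges of each cluster. Since clusters have triangles, it contains none, so $H$ splits no cluster. Let $e'$ be another strand from the same edge of $N$ as $e$. Then $\delta(H)$ contains both or neither of $e$ and $e'$, and so does $E(S')$ for every other member $S'$. But $E(S)$ contains $e$ and not $e'$. This contradicts (5).

So no member splits a cluster. If a cluster $W$ lay in an odd number of members, each of its $2d$ triangles would contain an edge of $F$, giving $x(F)>1$. Hence $W$ lies in an even number, and $\delta(H)\cap E(W)\subseteq F$. Four cluster edges weigh more than 1, so $H$ does not split $W$. ∎

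**Lemma 4.** *An expandable network has a violated comb if and only if its expansion has one.*

**Proof.** Replacing large vertices by clusters turns a comb of $N$ into a comb of the same weight. Conversely, take a violated comb of the expansion. Apply Lemma 3 to the sets $A_j$, $B_j$, $T_j$, omitting singletons. None has size $n-1$, because $p\ge3$. The handle and teeth split no cluster, so the comb comes from $N$. ∎

## 3. Comb inequalities in planar graphs

Since DP inequalities are easy to separate in planar graphs, the reduction must exploit the requirement that teeth be disjoint. We arrange for the boundary of the handle to pass either above or below each of a row of vertices. Certain pairs of choices will force two teeth to overlap.

**Definition.** A *chord diagram* has positions $1,\dots,m$, a set $K$ of *marked* positions, and a set of *chords* $\{i,j\}$. Each chord is *upper* (sign $+$) or *lower* (sign $-$). No two chords $\{i,j\}$, $\{i',j'\}$ of the same sign satisfy $i<i'<j<j'$. A *cover* assigns a sign to each position so that every chord has at least one end of its own sign. Its *cost* is the number of marked positions with sign $+$.

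**Lemma 5.** *It is NP-complete to decide whether a chord diagram has a cover of cost at most a given integer $k$, where $0\le k\le m$.*

**Proof.** We reduce from vertex cover in a plane graph $\Gamma$, which is NP-complete (Garey et al. 1976). Draw a spanning tree of the dual. For each edge of $\Gamma$ that it does not cross, attach a pendant arc ending just across that edge. The resulting tree crosses every edge exactly once.

The boundary of a thin neighbourhood of this tree is a simple closed curve. It crosses each edge $uv$ at two points $u'$ and $v'$, with the portion $u'v'$ inside and the portions $uu'$ and $v'v$ outside. For each vertex $u$, push the curve alongside one portion $uu'$ until it passes through $u$, keeping all portions at $u$ outside.

The positions are the vertices and the crossing points, in order along the curve. The vertices are marked. Outer portions become upper chords, and inner portions become lower chords. The chords $uu'$, $u'v'$ and $v'v$ can all be covered if and only if $u$ or $v$ has sign $+$. So covers of cost at most $k$ exist exactly when vertex covers of size at most $k$ do. ∎

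Fix a chord diagram and $k$. Place vertices $M_1,\dots,M_m$ on a horizontal line, and draw the chords as semicircles above and below it. They divide each half-plane into regions. Put a vertex in each region, and give it the sign of its half-plane. Let $U^+$ and $U^-$ be the vertices of the two unbounded regions. The regions of sign $\sigma$ form a tree rooted at $U^\sigma$, two regions being adjacent when a chord lies between them.

The region vertices and the $M_i$ are called *hubs*. A *link* between two vertices is a path of three edges whose two inner vertices are new. The graph $N$ consists of:

- four links between each $M_i$ and each region that has $M_i$ on its boundary;
- for each $i$ and each sign $\sigma$, an edge $f_i^\sigma$ from $M_i$ to one such region $P_i^\sigma$ of sign $\sigma$;
- one link and one edge $e_0$ between $U^+$ and $U^-$;
- one *gadget* for each chord.

Consider a chord $\{i,j\}$ with $i<j$. Let $P$ be the region just outside it and $Q$ the region just inside it. Its gadget has three new vertices $b$, $D$, $R$ and the five edges

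$$M_ib,\quad bD,\quad DP,\quad DQ,\quad RM_j.$$

It also has two links between $D$ and $R$, and one link between $M_i$ and $P$.

The graph $N$ is planar. To see this, place $b$, $D$, $R$ in this order along the semicircle, and let the two connections between $U^+$ and $U^-$ pass to the left of $M_1$.

We obtain the weights by averaging tours. Each of these tours uses every edge of every link once. On the other five edges of a gadget, it agrees with one row of the following table.

| State | $M_ib$ | $bD$ | $DP$ | $DQ$ | $RM_j$ |
|---|---|---|---|---|---|
| normal | 1 | 1 | 1 | 0 | 0 |
| switched | 1 | 1 | 0 | 1 | 0 |
| open 1 | 2 | 0 | 2 | 0 | 0 |
| open 2 | 2 | 0 | 0 | 2 | 0 |
| open 3 | 2 | 0 | 0 | 0 | 2 |

Counting its three links, a normal gadget contributes even degree at every vertex. A switched gadget contributes odd degree exactly at $P$ and $Q$. An open gadget does so exactly at $P$ and $M_i$.

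The vector $z^0$ has all gadgets normal, uses $e_0$ once, and uses no edge $f_i^\sigma$.

For a chord $c=\{i,j\}$ of sign $\sigma$, and for $t\in\{1,2,3\}$, the vector $z^{c,t}$ is defined as follows. The gadget of $c$ is in state open $t$. The gadgets on the tree paths from $U^\sigma$ to $P$ and from $U^{-\sigma}$ to $P_i^{-\sigma}$ are switched. (The first path does not use $c$, because $P$ lies outside $c$.) All other gadgets are normal. The edge $f_i^{-\sigma}$ is used once, while $e_0$ and the other $f$-edges are unused.

In $z^{c,t}$, the odd contributions cancel along the closed route $U^\sigma,\dots,P,M_i,P_i^{-\sigma},\dots,U^{-\sigma},U^\sigma$. The links connect all hubs, and every state attaches $b$, $D$ and $R$ to hubs. Hence all these vectors are tours.

Let $L$ be their number and $\bar z$ their average, and put $\theta=1/(2L(k+1))$. Obtain $y$ from $\bar z$ by adding $\theta$ on $f_i^-$ for every $i\in K$, and subtracting $(k+1)\theta=1/(2L)$ on $e_0$. Discard any $f$-edge of weight zero.

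Call the vertices $b$ and the inner vertices of links small, and all other vertices large.

**Lemma 6.** *$(N,y)$ is a $\theta/4$-expandable network. Every cut that separates two hubs has weight at least $4$.*

**Proof.** The groups of four links connect all hubs, which gives the second claim. Any other nonempty cut avoids $e_0$, so its $y$-weight is at least its $\bar z$-weight, and hence at least 2. Small vertices have degree 2 in each of the tours, and all weights are multiples of $\theta$.

It remains to delete a large vertex and check connectivity. The regions of one sign are connected by the paths $P,D,Q$. If a region is deleted, the regions of the opposite sign are still connected and reach every $M_i$, and the $M_i$ reach all remaining regions. If some $M_i$ is deleted, the two sets of regions are joined by $e_0$ and reach every other $M_j$. If some $D$ or $R$ is deleted, the links between hubs are untouched. In every case, each remaining vertex of a gadget or link still reaches a hub. ∎

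**Lemma 7.** *If there is a cover of cost at most $k$, then $N$ has a violated comb in which, for each tooth, $A_j$ or $B_j$ is a single small vertex.*

**Proof.** Give $M_i$ the sign of position $i$. In the gadget of a chord $c=\{i,j\}$ of sign $\sigma$, give $D$ the sign $\sigma$, give $b$ the sign of $M_i$, and give $R$ the sign of $M_j$. Each inner vertex of a link takes the sign of the nearer end. Let $H$ be the set of vertices of sign $+$.

For each link whose ends have different signs, take its two inner vertices as a tooth. For each gadget in which $M_i$ has sign $-\sigma$, take a tooth $T_c$ consisting of $b$, $D$, $R$ and the inner vertices of the two links between $D$ and $R$.

When $T_c$ is taken, $M_j$ has sign $\sigma$ because the signs form a cover. So $b$ is the only vertex of $T_c$ with sign $-\sigma$, and the two links inside $T_c$ supply no teeth. The teeth are therefore disjoint and have the stated form.

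The set $F$ consists of $e_0$ and the edges $f_i^\sigma$ for which $M_i$ has sign $-\sigma$. Thus $z^0(\delta(H))=p+1$, so $p$ is odd. Also $p\ge3$, since $M_1$ has four links to a region of the opposite sign.

Now evaluate (6) at each tour. A tooth on a link contributes 0. The tooth $T_c$ contributes the row sum of the table minus 3, which is 1 in the open states and 0 otherwise. So $w(z^0)=1$. At $z^{c,t}$, either $T_c$ is a tooth or $f_i^{-\sigma}\in F$, but not both, and nothing else contributes. So $w(z^{c,t})=1$ as well. Hence $w(y)\le1+k\theta-(k+1)\theta<1$. ∎

**Lemma 8.** *If $N$ has a violated comb, then there is a cover of cost at most $k$.*

**Proof.** Let $a_e$ be the coefficient of $e$ in (4) for a violated comb. By Lemmas 1 and 6, none of the sets $A_j$, $B_j$, $T_j$ separates two hubs.

Since $w(\bar z)\ge1>w(y)$, we have $a_{e_0}>0$. Therefore $e_0\in\delta(H)$ and $a_{e_0}=1$. No tooth contains a hub, for otherwise it would contain all hubs, and its part $A_j$ would separate $U^+$ from $U^-$. Complementing $H$ if necessary, assume that $U^+\in H$.

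Moreover, $w(\bar z)\le w(y)+1/(2L)<1+2/L$. By Lemma 1, the weight is exactly 1 at each of the $L$ tours.

Fix a chord $c$. Its three tours differ only in which of $DP$, $DQ$ and $RM_j$ is used twice. Consequently

$$a_{DP}=a_{DQ}=a_{RM_j}.\tag{8}$$

The teeth contribute equally to $a_{DP}$ and $a_{DQ}$, so $P$ and $Q$ lie on the same side of $\delta(H)$. This holds for every chord. Hence $H$ contains all upper regions and no lower region.

Give a vertex the sign $+$ if it lies in $H$, and the sign $-$ otherwise. We claim that the signs of the $M_i$ form a cover. Suppose instead that a chord $c=\{i,j\}$ has sign $\sigma$, while $M_i$ and $M_j$ both have sign $-\sigma$.

At $z^0$, the edge $e_0$ accounts for the whole weight in (6). So every other edge of $\delta(H)$ used by $z^0$ lies inside a tooth, and $z^0$ crosses the boundary of each part of each tooth exactly twice.

The path $P,D,b,M_i$ is used by $z^0$ and joins vertices of opposite signs. Its first and last edges meet hubs, so they lie inside no tooth and are not in $\delta(H)$. Therefore $D$ has sign $\sigma$, $b$ has sign $-\sigma$, and some tooth $T$ contains both.

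Let $X$ be the part of $T$ with sign $\sigma$. Then $\delta(X)$ contains $DP$ and $bD$, and hence no other edge used by $z^0$. The links from $D$ to $R$ cannot leave $X$, so $R\in X$. Now $RM_j$ lies in both $\delta(H)$ and $\delta(T)$, whereas $DP$ lies only in $\delta(T)$. This gives $a_{RM_j}=2$ and $a_{DP}=1$, contrary to (8).

So the signs form a cover, of cost $k'$ say. Then $1>w(y)=1+(k'-k-1)\theta$, and so $k'\le k$. ∎

We can now state the main result.

**Theorem 1.** *It is NP-complete to decide whether a point of SEP($n$) with planar support violates a comb inequality. The same holds for simple comb inequalities.*

**Proof.** Both problems are in NP. The expansion of $(N,y)$ with $\eta=\theta/4$ is planar and has polynomial size. It lies in SEP($n$) by Lemma 2. If there is a cover of cost at most $k$, the comb of Lemma 7 expands to a violated simple comb. If there is none, Lemmas 8 and 4 show that no comb is violated. The result follows from Lemma 5. ∎

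## 4. Mod-2 cuts and domino-parity inequalities

These two classes have no disjointness requirement. We encode linear equations modulo 2 instead, using one kind of network for both reductions.

A *square network* is assembled from three ingredients.

- *Hubs*, including two special hubs $O_0$ and $O_1$, and a connected graph on them, called the *frame*. Each edge of the frame is replaced by four or five links.
- *Squares*. A square is a cycle $v_1v_2v_3v_4$ on new vertices, with a *leg* from each $v_i$ to a hub.
- *Tolls*, which are edges with prescribed weights. A toll joins two hubs, or joins a hub to one further vertex, the *apex*. If the apex is present, its tolls have total weight 2.

A *cell* is a square or the pair of inner vertices of a link. Each cell has certain *states*, which are paths from hub to hub through all its vertices. The cell of a link has one state, the link itself.

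For a square, state $(i,i+1)$ uses the legs at $v_i$ and $v_{i+1}$ and every side except $v_iv_{i+1}$, with indices modulo 4. Each square is either a *crossover*, which has all four states, or a *ladder*, which has only the states $(1,2)$ and $(3,4)$. The ladder is a four-vertex version of the six-vertex ladder of Finet and Drouin-Touchette (2026).

The weight $y_e$ of an edge meeting a cell is the fraction of that cell's states which use it. Cuts that separate hubs weigh at least 4. Any other nonempty cut weighs at least 2, since every state starts and ends at a hub and the apex has weighted degree 2. So this is a network. The hubs are its large vertices.

We choose the numbers of links as follows. Fix one state of each square, and let $z^0$ be the incidence vector of these states together with all links. Since the frame is connected, we can choose four or five links on each of its edges so that $O_0$ and $O_1$ are the only vertices of odd degree in $z^0$.

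**Definition.** A *labelling* $h$ assigns 0 or 1 to each hub and to the apex. Let $h_1,\dots,h_4$ be the labels at the ends of the legs of a square. A ladder is *balanced* if $h_1+h_2+h_3+h_4$ is even. A crossover is *balanced* if $h_1=h_3$ and $h_2=h_4$. The labelling is *feasible* if all squares are balanced and $h(O_0)\ne h(O_1)$. Its *cost* is the total weight of the tolls whose ends have different labels.

Exchanging 0 and 1 preserves feasibility and cost. So we may assume that a feasible labelling has $h(O_0)=0$ and $h(O_1)=1$.

**Lemma 9.** *Let $x$ be the expansion of an expandable square network.*

*(a) Every feasible labelling gives a mod-2 cut whose weight equals its cost. If there are no crossovers, it gives a DP inequality.*

*(b) Suppose that no labelling leaves exactly one square unbalanced. If $x$ violates a mod-2 cut, then some feasible labelling costs less than $1$.*

**Proof.** (a) Give each vertex of a cell the label of its adjacent hub. Let $H$ be the set of vertices labelled 1, and let $F$ be the set of tolls in $\delta(H)$. The other edges of $\delta(H)$ lie inside cells, and we obtain them in (5) as follows.

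- For the middle edge of a link, use the domino formed by its two ends.
- In a ladder, $v_1v_2$ and $v_3v_4$ are both cut or both uncut. Use the domino $\{\{v_2,v_3\},\{v_4,v_1\}\}$ for this pair. Use the dominoes $\{\{v_2\},\{v_3\}\}$ and $\{\{v_4\},\{v_1\}\}$ for the other two sides.
- In a crossover, all four sides are cut or none is. In the former case use the set $\{v_1,v_2,v_3,v_4\}$.

Every set $S$ used contains exactly $|S|-1$ edges of each state of its cell. So $s(S)=0$, and

$$\sum_S(|S|-1)=\sum_Sz^0(E(S))\equiv z^0(\delta(H))\equiv h(O_0)+h(O_1)\equiv1\pmod 2.$$

Passing to the expansion gives a mod-2 cut of weight $y(F)$.

(b) Take a violated mod-2 cut. Complement the members of size $n-1$, and then discard singletons. By Lemma 3, no member splits a cluster. Each member has slack less than 1, so it contains all hubs or none.

Complement the members other than $V$ that contain all hubs. By Lemma 3, $V$ now occurs an even number of times, and we discard its copies. Each remaining member is connected, has at least two vertices and avoids the hubs, so it lies in one cell. Since $H$ splits no cluster, we may regard $H$ and $F$ as belonging to the network. Let $h$ be the indicator of $H$. A toll belongs to $F$ exactly when its ends have different labels.

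For a cell $g$ and the incidence vector $z$ of one of its states, put

$$d_g(z)=z(F)+\sum_{S\in\mathcal S,\ S\subseteq g}\bigl(|S|-1-z(E(S))\bigr).$$

This is a nonnegative integer. The weight of the mod-2 cut equals the cost of $h$ plus the sum, over all cells $g$, of the mean of $d_g$ over the states of $g$. By (5),

$$d_g(z)\equiv z(\delta(H))+\sum_{S\in\mathcal S,\ S\subseteq g}(|S|-1)\pmod2.\tag{9}$$

Here $z(\delta(H))$ has the parity of the sum of the labels at the two ends of the state. So $d_g$ has constant parity for a link or a balanced square. For an unbalanced square, it is odd in exactly half of the states, and its mean is at least $\frac12$.

Thus at most one square is unbalanced, and by hypothesis none is. Each $d_g$ now has constant parity and mean less than 1, so it is always even. Summing (9) over the states that make up $z^0$ shows that $z^0(\delta(H))$ is odd. Hence $h(O_0)\ne h(O_1)$, and $h$ is feasible with cost less than 1. ∎

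We need the following theorem of Håstad (2001). Consider systems of $m$ linear equations modulo 2, each in three distinct variables. For every sufficiently small fixed $\gamma>0$, it is NP-hard to distinguish systems in which some assignment fails at most $\gamma m$ equations from systems in which every assignment fails at least $(\frac12-\gamma)m$.

**Theorem 2.** *Fix $\varepsilon\in(0,\frac12)$. Among points of SEP($n$) with planar support, it is NP-hard to distinguish those that satisfy every mod-2 cut from those that violate some mod-2 cut by at least $\frac12-\varepsilon$.*

**Proof.** Given a system, create a hub for each variable and for each equation. Join the hub of an equation with right-hand side $\beta$ to $O_\beta$ by a toll of weight $3/m$. There is no apex. The tolls form two disjoint stars, so we can place the hubs on a line and draw the tolls below it without crossings.

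For each equation, place three ladders on the line, regarded for the moment as points. From each, draw four *wires* as semicircles above the line, ending at the hubs of the equation and of its three variables. Wires with a common end do not cross. Perturb the drawing so that at most two wires pass through any crossing.

Put a crossover at each crossing, with legs 1 and 3 along one wire and legs 2 and 4 along the other. Put a new hub on each stretch of wire between two squares.

For the frame, join the four hubs around each square in a cycle drawn alongside its legs, and add an edge alongside each toll. Then add edges in the faces that contain no square until the frame is 2-connected. The resulting network is planar and $1/(16m)$-expandable. Its expansion $x$ has polynomial size.

We check the hypothesis of Lemma 9(b). Suppose that a labelling leaves exactly one square unbalanced. That square is a ladder, or lies on the wires of just two ladders. So every equation has a balanced ladder with constant labels along each of its wires. Hence the labels of each equation and its three variables have even sum.

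If the unbalanced square is a ladder, its wires carry these four labels, so it is balanced after all. If it is a crossover, the label changes exactly once along one of its two wires. The other three wires of the same ladder have constant labels. That ladder is then unbalanced too. Both cases are contradictory.

Feasible labellings with $h(O_0)=0$ correspond to assignments of the variables. The hub of each equation receives the value of its left-hand side, so the cost is $3/m$ times the number of failed equations.

Take $\gamma\le\min\{1/6,\,2\varepsilon/3\}$. In the first case of Håstad's theorem, Lemma 9(a) gives a mod-2 cut of weight at most $3\gamma$. It is violated by at least $\frac12-\varepsilon$. In the second case, every feasible labelling costs at least 1, and by Lemma 9(b) no mod-2 cut is violated. ∎

DP inequalities cannot use crossovers in this way, but a single apex makes up for their absence.

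**Theorem 3.** *DP separation is NP-hard for points of SEP($n$) whose support graph becomes planar when one vertex is deleted.*

**Proof.** We reduce from the following form of the max-cut problem, which is NP-complete (Garey et al. 1976). Given a graph $\Gamma$ with $m$ edges and an integer $0\le k<m$, is there a bipartition that leaves at most $k$ edges uncut?

Draw a line segment for each vertex $u$ of $\Gamma$, so that any two segments cross and no three meet at a point. Thicken each into a thin rectangle with boundary $C_u$. Put a hub in each face of this arrangement. Put a ladder at each crossing of two curves, with legs to the four surrounding faces.

Let $O_1$ be the hub of the outer face, and let $O_0$ be an additional hub in that face. The frame is the planar dual of the arrangement, together with the edge $O_0O_1$. There are three kinds of toll:

- one of weight 1 from the apex to $O_0$;
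- for each edge $uv$ of $\Gamma$, one of weight $1/m$ from the apex to the face inside both $C_u$ and $C_v$;
- one of weight $1-(k+1)/m$ between $O_0$ and $O_1$, omitted if this is zero.

The arrangement is a 2-connected plane graph, so its dual is 2-connected. Also, $O_0$ reaches a bounded face through the apex. Hence the network is $1/(16m)$-expandable. Deleting the apex from its expansion leaves a planar graph.

Given a labelling, define the *jump* across an arc of $C_u$ to be the sum modulo 2 of the labels on its two sides. Consecutive arcs have different jumps precisely when the ladder between them is unbalanced. So each closed curve $C_u$ passes through an even number of unbalanced ladders, and the hypothesis of Lemma 9(b) holds.

All ladders are balanced exactly when each $C_u$ has a constant jump $\alpha_u$, and every choice of the $\alpha_u$ can occur. Take $h(O_0)=0$ and $h(O_1)=1$. The face inside both $C_u$ and $C_v$ then has label $1+\alpha_u+\alpha_v$ modulo 2. A cost less than 1 requires the apex to have label 0, in which case the cost is

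$$1-\frac{k+1}{m}+\frac1m\,\bigl|\{uv\in E(\Gamma):\alpha_u=\alpha_v\}\bigr|.$$

This is less than 1 exactly when at most $k$ edges are uncut. There are no crossovers, so Lemma 9 completes the proof. ∎

## 5. Graphs with no $K_5$ minor

The support graphs in Theorem 3 have no $K_6$ minor. We now show that excluding $K_5$ restores tractability. As in the max-cut algorithm of Barahona (1983), we remove the pieces of a decomposition in turn and record their effect as edge costs. The additional difficulty is that a domino may spread over several pieces.

In a network, a domino $\{A,B\}$ determines a partition into three *parts* $A$, $B$, $C$. Let $\Pi$ be the set of edges joining different parts. The *weight* of the domino is $y(\Pi)-3$. At a point of SEP($n$), this equals $s(A)+s(B)+s(A\cup B)$.

Write $F\sim F'$ if $F\oplus F'$ is a cut. Then

$$E(A:B)\sim E(A:C)\sim E(B:C)\sim\Pi,$$

so the three parts are interchangeable. If the weight is less than 1, each part has a cut of weight less than 4 and is therefore connected. Any two parts are also adjacent, because $y(E(A:B))=y(\delta(A))+y(\delta(B))-y(\Pi)>0$.

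**Definition.** A *priced network* has prices $c_0(e),c_1(e)\in[0,\infty]$ on its edges, with $c_0(e)\le y_e$ whenever $y_e<1$. There are two kinds of *item*:

- a domino, with parity 1, edge set $E(A:B)$, and cost equal to its weight;
- an edge $e$ with a chosen parity $\pi$, edge set $\{e\}$, and cost $c_\pi(e)$.

For a list of items, costs are added, while parities and edge sets are added modulo 2. A *certificate* is a list of odd parity and cost less than 1 whose edge set is a cut.

When the network is $G^*$, with $c_0=x$ and $c_1=\infty$, certificates give exactly the violated DP inequalities.

**Lemma 10.** *Suppose that a priced network is planar or has at most $20$ vertices. In polynomial time, we can find a certificate or show that there is none. If there is none, we can also find, for each edge $e$ and parity $\pi$, a cheapest list of parity $\pi$ with edge set $\sim\{e\}$, whenever such a list of cost less than $1$ exists.*

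**Proof.** We apply the lemma only after merging parallel edges, so we assume that the graph is simple. No item need be repeated, so the bounded case is solved by enumeration.

In the planar case, Letchford (2000, §§3–4) proves two facts. If a domino has weight less than 1, then $E(A:B)$ is a path in the planar dual. For each pair of faces, a lightest such domino whose path joins them can be found in polynomial time, if one exists.

Form a graph on the faces, with an edge for each of these dominoes and for each edge item. Two edge sets differ by a cut exactly when they have the same odd-degree vertices in the dual. So a certificate exists exactly when this graph has a closed walk of odd parity and cost less than 1.

If there is none, deleting cycles from a list of cost less than 1 preserves its parity. The required lists are then shortest walks of given parity between the faces on either side of $e$. Both tasks are shortest path problems in a graph with two copies of each face, one for each parity. ∎

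**Definition.** A *tight separation* of a network is a partition of its vertices into nonempty sets $\Sigma,X_1,\dots,X_r$, where $r=|\Sigma|\in\{2,3\}$, such that every vertex of $\Sigma$ has weighted degree 2 and no edge joins two different sets $X_i$.

In a tight separation we have $2r\le\sum_iy(\delta(X_i))\le2r$. Hence $y(\delta(X_i))=2$ for each $i$, and no edge lies inside $\Sigma$. The cut conditions then give

$$y(E(X_i:\{a\}))\le1\qquad\text{and}\qquad y(E(X':X_i\setminus X'))\ge1\tag{10}$$

for all $a\in\Sigma$ and $\emptyset\ne X'\subsetneq X_i$.

Call a domino *local* if two of its parts lie in the same set $X_i\cup\Sigma$. We take these two as its $A$ and $B$, so that all edges of $E(A:B)$ meet $X_i$.

**Lemma 11.** *If a priced network with a tight separation has a certificate, then it has one in which all dominoes are local.*

**Proof.** Consider a domino of a certificate.

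Suppose first that some part, say $C$, misses $\Sigma$. Being connected, it lies in one $X_i$. If another part also misses $\Sigma$, that part is adjacent to $C$ and lies in the same $X_i$, so the domino is local.

Otherwise we may assume that $B\cap\Sigma=\{a\}$ and $\Sigma\setminus\{a\}\subseteq A$. Move every $X_j$ with $j\ne i$ wholly into $A$. If $X_j$ was not already inside $A$, then by (10) the edges of $\Pi$ meeting it weighed at least 1 before the move, and they weigh at most 1 afterwards. The new domino is local and no heavier, and $E(B:C)$ is unchanged.

Now suppose that each part meets $\Sigma$, so that $r=3$. Let $\Pi_i$ be the set of edges of $\Pi$ meeting $X_i$. For each $i$, form a list as follows.

- If $X_i$ lies inside one part, and that part meets $\Sigma$ in $a$, take the domino $\{X_i,\{a\}\}$. Here $\Pi_i=\delta(X_i)\oplus E(X_i:\{a\})$.
- Otherwise, let $X'$ be a nonempty intersection of $X_i$ with a part. Take the domino $\{X',X_i\setminus X'\}$, together with the remaining edges of $\Pi_i$ as items of parity 0.

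In both cases the list has one local domino, and its edge set is $\sim\Pi_i$. The weight of its domino plus the $y$-weight of its edge items is $y(\Pi_i)-1$. These three nonnegative numbers sum to $y(\Pi)-3<1$. So every edge item used has $y_e<1$, and hence price at most $y_e$. The three lists together have odd parity and can replace the original domino. ∎

Let $N_i$ be obtained by shrinking $\bigcup_{j\ne i}X_j$ to a vertex $q_i$ and merging parallel edges. By (10), each edge $q_ia$ with $a\in\Sigma$ has weight at least 1. Edges meeting $X_i$ keep their prices.

For $i\ge2$, give the edges $q_ia$ infinite prices. In $N_1$, define $c_\pi(q_1a)$ as the least total cost of lists $\mathcal L_2,\dots,\mathcal L_r$ of total parity $\pi$, where $\mathcal L_i$ is a list in $N_i$ with edge set $\sim\{q_ia\}$. If this cost is not less than 1, use $\infty$ instead.

**Lemma 12.** *The priced network $N$ has a certificate if and only if one of $N_1,\dots,N_r$ has one.*

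**Proof.** Cuts and dominoes of $N_i$ give cuts and dominoes of $N$ with the same weights. So a certificate of $N_i$ with $i\ge2$ gives one of $N$.

A list $\mathcal L_i$ as above gives a list in $N$ whose edge set is

$$\sim\ \delta(a)\setminus E(X_i:\{a\})\ \sim\ E(X_i:\{a\}).$$

Hence $\mathcal L_2,\dots,\mathcal L_r$ together can replace an item on $q_1a$, with the same cost and parity. So a certificate of $N_1$ also gives one of $N$.

Conversely, take a certificate of $N$ as in Lemma 11, with edge set $\delta(H)$. Divide it into lists $\mathcal L_1,\dots,\mathcal L_r$ according to the set $X_i$ met by the edges of each item. Complementing $H$ if necessary, assume that $|H\cap\Sigma|\le1$.

If $H\cap\Sigma=\emptyset$, then $\mathcal L_i$ has edge set $\delta(H\cap X_i)$. Some $\mathcal L_i$ has odd parity, and it is a certificate of $N_i$.

If $H\cap\Sigma=\{a\}$, then each $\mathcal L_i$ has edge set $\sim\{q_ia\}$ in $N_i$. Replacing $\mathcal L_2,\dots,\mathcal L_r$ by the item on $q_1a$ of the same total parity gives a certificate of $N_1$. ∎

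We use the structure theorem of Wagner (1937) in the following form (see Kézdy and McGuinness 1992). A 3-connected nonplanar graph with no $K_5$ minor either is $V_8$, the 8-cycle with its four long diagonals, or has three vertices whose deletion leaves at least three components.

**Theorem 4.** *DP inequalities can be separated in polynomial time at points of SEP($n$) whose support graph has no $K_5$ minor.*

**Proof.** By the degree equations and the cut conditions, deleting $r\ge1$ vertices from $G^*$ leaves at most $r$ components. In particular, $G^*$ is 2-connected.

Start with $G^*$ as the only *piece*. While some piece is neither planar nor $V_8$, choose a separator $\Sigma$ in it. Take two vertices that disconnect it if possible, and otherwise take three vertices given by Wagner's theorem. For each component left by deleting $\Sigma$, form a new piece on that component and $\Sigma$, adding edges to make $\Sigma$ a clique.

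Each new piece is 2-connected. It is also a minor of the old piece, since the clique can be produced by contracting the other components. So it has no $K_5$ minor. Each earlier separator attached to the old piece is a clique, and we reattach it to a new piece containing it.

This yields, in polynomial time, a tree of pieces and separators. A separator $\Sigma$ has at least $|\Sigma|$ branches in this tree, and so exactly $|\Sigma|$. It therefore defines a tight separation.

No separator disconnects a piece to which it is attached. This holds when it is created, and later splits preserve it, because paths can be rerouted through the added cliques. Consequently, a separator of size three bounds a face of each planar piece to which it is attached.

Now add to a piece one new vertex for each attached separator, joined to the vertices of that separator. A planar piece stays planar. The piece $V_8$ has twelve edges and no triangle, so it acquires at most twelve vertices. In either case Lemma 10 applies to any network contained in the resulting graph.

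Root the tree at a piece, and give $G^*$ the prices $c_0=x$ and $c_1=\infty$. Choose a deepest separator, with $X_1$ on the side of the root. The networks $N_2,\dots,N_r$ have the form just described. By Lemma 10, we either find a certificate in one of them or compute all prices of $N_1$. In the latter case we continue with $N_1$, in which the remaining separators still define tight separations. When only the root piece remains, we apply Lemma 10 once more.

By Lemma 12, this procedure finds a certificate exactly when a DP inequality is violated. To output the inequality, we store with each new price a list of items of $G^*$ that realizes it, cancelling repeated items in pairs. Only polynomially many distinct dominoes are generated, so these lists have polynomial length. ∎

## 6. Discussion

For a planar graph, restrict SEP($n$) to its edges and add all comb inequalities, all DP inequalities, or all mod-2 cuts. This gives three nested relaxations. By the equivalence of separation and optimization (Grötschel et al. 1988), one can optimize over the middle one in polynomial time. By the same equivalence, Theorems 1 and 2 show that optimizing over either the weaker or the stronger one is NP-hard under Turing reductions.

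Theorems 3 and 4 settle DP separation for support graphs with no $K_t$ minor. It is polynomial for $t\le5$ and NP-hard for $t\ge6$. The same threshold occurs for the max-cut problem (Barahona 1983).

Three questions are not answered here.

- The combs of Lemma 7 are violated by only an inverse polynomial amount. For every fixed $\varepsilon>0$, can one find a violated comb in a planar support graph in polynomial time, given that some comb is violated by at least $\varepsilon$?
- Our simple combs have some teeth with $|T_j\cap H|=1$ and others with $|T_j\setminus H|=1$. Is planar separation still hard when every tooth must have $|T_j\cap H|=1$, as in Chvátal (1973)?
- Can the exact class of DP inequalities be separated in polynomial time when the support graph embeds in a fixed surface, such as the torus?
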